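# Best Subset Selection via Noisy Truncated Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated gradient with an infinite threshold is an online form of $L_1$ regularization. We ask what it optimizes when the threshold is small, a case which includes rounding small weights to zero. If the updates are perturbed by Gaussian noise, the answer is $L_0$ regularization.

1. As the noise vanishes, the weights concentrate near the *global* minimizers of the loss plus a price per nonzero weight. No restriction is placed on the condition number.
2. The price is an explicit function of the learning rate, gravity, threshold and truncation period. It is always less than the proximal interpretation of the update suggests. For rounding it is exactly half.
3. At a fixed noise level and with small steps, the same update samples a spike-and-slab posterior, with no accept–reject step. We compute the weight of the spike, including the constant.

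The results describe the long run in a fixed dimension.

## 1 Introduction

We are interested in the simplest way to make an online learner sparse: take $K$ gradient steps with learning rate $\eta$, and then reduce the weights whose size is at most $\theta$. Langford, Li and Zhang [13] study two versions:

1. *Rounding* sets these weights to zero.
2. *Truncated gradient* moves them toward zero by $\eta Kg$, where $g$ is called the gravity.

For $\theta=\infty$ they show that truncated gradient solves an $L_1$-regularized problem. For finite $\theta$, their regret bound charges the comparator a penalty which depends on the learner's own iterates. They point out that the problem is then nonconvex and that its local minima are hard to characterize. They study the role of $K$ by experiment.

This paper asks which of the local minima the algorithm prefers when it is slightly perturbed, and whether some objective describes the preference. Three natural guesses are wrong:

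1. The objective is not the one in the regret bound. That penalty, $g\sum_j|w_j|I(|w_j|\le\theta)$, is zero on every vector which rounding outputs.
2. The effect is not confined to weights of size $\theta$. Rounding can remove weights as large as $\theta/\sqrt{2\eta K}$.
3. Rounding is the proximal step of size $\eta K$ for the penalty $\frac{\theta^2}{2\eta K}\|w\|_0$. The penalty which it actually minimizes is $\frac{\theta^2}{4\eta K}\|w\|_0$.

### 1.1 What Others Show

Known guarantees for thresholded gradient methods are of two kinds. The first gives convergence to a local minimum or a stationary point [5, 21]. For an $L_0$ penalty this says little about which features are chosen, since the best fit on *any* subset is a local minimum. The second is global, but it either assumes a well-conditioned design or inflates the sparsity by a factor growing with the condition number [2, 12, 16, 22]. Zhou and Lin [23] study how the thresholding period can keep useful features from entering.

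The selection of minima by small noise is the subject of Freidlin–Wentzell theory [9]. Azizian et al. [3] develop it for stochastic gradient descent on a twice differentiable objective. Our first theorem follows that general plan. Here, however, the update is discontinuous, and the objective has to be found.

Gradient steps with added noise give Langevin sampling [20]. Inserting the proximal step of a *convex* penalty samples the correspondingly penalized law [7]. Schreck et al. [18] use thresholded Langevin steps for variable selection, but as proposals: a Metropolis correction imposes the target. Bierkens et al. [4] sample spike-and-slab laws by freezing coordinates at zero for explicitly drawn times; see [8] for stochastic gradients. Random walks with prescribed holding at zero are known to approximate sticky Brownian motion [1, 6]. Adding a drift to sticky processes by a change of measure, as in our Lemma B.2, appears in [10].

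### 1.2 What We Show

We identify the long-run law of the uncorrected update in two regimes. With vanishing noise, Theorem 3.1 gives exact selection of the best subset. It implies an oracle inequality with the same $L_0$ penalty on both sides, and no condition-number factor. With fixed noise, Theorem 3.2 shows that thresholding alone produces sticky dynamics. To our knowledge, neither the price nor this limit has been identified before.

Best subset selection is NP-hard [15], and we do not claim that the long run is reached quickly.

## 2 Online Learning with Noisy Truncation

Examples $z$ are drawn independently from a fixed distribution, which may be uniform on a training set. The loss of $w\in\mathbb R^d$ is $L(w,z)$, and $F(w)=\mathbf E\,L(w,z)$. The truncation operator of [13] acts on each coordinate by

$$
T_1(v)=\begin{cases}\operatorname{sgn}(v)\max(|v|-\alpha,0)&\text{if }|v|\le\theta,\\ v&\text{otherwise.}\end{cases}
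$$

We write

$$
h=\eta K,\qquad \alpha=\min(gh,\theta),\qquad \kappa=\alpha/\theta\in(0,1].
$$

Rounding is the case $\kappa=1$.

Let $w_0=0$, and let $w_n$ be the weight vector after $n$ truncations. From $w_n$, the next $K$ stochastic gradient steps lead to $w_n-hb_n$, where $b_n$ is the average of the $K$ gradients used. We add noise and truncate:

$$
w_{n+1}=T_1(w_n-hb_n+s\xi_n),\qquad s=\sqrt{2h\tau}. \tag{1}
$$

The $\xi_n$ are independent $N(0,I)$ vectors, and $\tau$ is the noise level. Taking $\tau=0$ gives the algorithm of [13].

## 3 The Implicit Penalty

We first motivate the price informally, and then state the theorems.

### 3.1 Coefficient Rounding

A zero weight survives rounding only if the noise carries it past $\theta$. This has probability roughly $\exp(-\theta^2/(4h\tau))$. A nonzero weight disappears by diffusing back to the threshold. If doing so raises the loss by $\Delta$, the probability is roughly $\exp(-\Delta/\tau)$. A feature should therefore be present most of the time when $\Delta>\theta^2/(4h)$.

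### 3.2 Truncated Gradient

When $\alpha<\theta$, a weight can climb out in $m$ steps. It must then travel a distance $\theta+(m-1)\alpha$, since it is truncated $m-1$ times on the way. The cheapest route defines the price

$$
\lambda=\min_{m=1,2,\ldots}\frac{(\theta+(m-1)\alpha)^2}{4hm}. \tag{2}
$$

Let $n_\kappa\in\{1,2\}$ be the number of minimizing values of $m$. It depends only on $\kappa$.

For $\alpha=gh$, the $m$-th term in (2) equals $g(\theta-\alpha)+(\theta-(m+1)\alpha)^2/(4hm)$. Taking $m=\lfloor\theta/\alpha\rfloor$ for the upper bound gives

$$
g(\theta-\alpha)\le\lambda\le g\left(\theta-\tfrac34\alpha\right).
$$

In comparison, $T_1$ is the proximal step of size $h$ for $g\min(|w|,\theta-\alpha/2)$. That penalty charges a large weight $g(\theta-\alpha/2)$, which is strictly more than $\lambda$.

Formula (2) also gives the effect of $K$. The price is close to $g\theta$ when $\eta Kg\ll\theta$. Once $\eta Kg\ge(\sqrt2-1)\theta$, the minimum is at $m=1$. Gravity then has no further effect, and $\lambda=\theta^2/(4\eta K)$.

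### 3.3 Vanishing Noise

Throughout, $\|\cdot\|$ is the 2-norm and $\|\cdot\|_0$ counts nonzero coordinates. We take $h\le1/\beta$, with $\beta$ as below.

**Assumption 3.1.** *There are $\mu,\beta,G>0$ such that, for every $z$, the function $L(\cdot,z)$ is $C^2$, its Hessian lies between $\mu I$ and $\beta I$, and $\|\nabla L(0,z)\|\le G$.*

This covers logistic and square loss on bounded examples, with an arbitrarily small ridge term. For $\tau>0$, the chain (1) has a unique stationary law $\Pi$, to which it converges (see Appendix A). Define

$$
V(w)=F(w)+\lambda\|w\|_0 .
$$

For a sign pattern $\sigma\in\{-1,0,1\}^d$, let $w_\sigma$ minimize $F$ among vectors supported within the support of $\sigma$. Put $V_\sigma=F(w_\sigma)+\lambda\|\sigma\|_0$. Call $\sigma$ *admissible* if $\sigma_jw_{\sigma,j}\ge0$ for all $j$. The least value of $V_\sigma$ is $\min V$. It is attained exactly at the sign patterns of the global minimizers of $V$, and these are admissible.

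A vector is *clean* if each coordinate is either zero or larger than $\theta$ in size. The *cell* of an admissible pattern is

$$
\mathcal C_\sigma=\{w\text{ clean}:\ \operatorname{sgn}w=\sigma,\ \|w-w_\sigma\|\le\delta\}.
$$

**Theorem 3.1 (Subset Selection).** *Let Assumption 3.1 hold. Fix $\lambda>0$, $\kappa\in(0,1]$ and $\epsilon>0$. Let $\delta$ be sufficiently small, and then let $\theta$ be sufficiently small. Set $\alpha=\kappa\theta$ and choose $h$ so that (2) holds. Keeping these fixed, let $\tau\to0$ and $K\tau\to\infty$. Then every admissible $\sigma$ satisfies*

$$
\limsup\big|\tau\ln\Pi(\mathcal C_\sigma)+V_\sigma-\min V\big|\le\epsilon ,
$$

*and*

$$
\Pi\Big(\bigcup_{\sigma:\,V_\sigma=\min V}\mathcal C_\sigma\Big)\to1 .
$$

*If the gradients are exact, the condition on $K$ is not needed.*

The proof is in Appendix A. The condition $K\tau\to\infty$ says that the added noise dominates the sampling noise.

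To see what the noise contributes, take exact gradients, $K=1$ and $\tau=0$. Since $h$ is of order $\theta^2$, every $w_\sigma$ is a fixed point once $\theta$ is small. There may be $2^d$ such points. Vanishing noise ranks them by $V$ and selects the best.

### 3.4 Fixed Noise

We now hold $\tau$ fixed and let the step shrink. As in the stochastic analysis of [13], we stop at a random time. Any $K\ge1$ is allowed.

**Theorem 3.2 (Spike and Slab).** *Let Assumption 3.1 hold, and fix $\tau>0$ and $\kappa\in(0,1]$. Let $h\to0$, and choose $\theta$ so that, with $\alpha=\kappa\theta$ and $\lambda$ given by (2),*

$$
\frac{\sqrt{4\pi h\lambda}}{n_\kappa}\,e^{\lambda/\tau}\ \to\ a\in(0,\infty). \tag{3}
$$

*Let $n$ be independent and uniform on $\{0,\ldots,N-1\}$, where $Nh\to\infty$. Then $(w_n,\operatorname{sgn}w_n)$ converges in law to $(W,\operatorname{sgn}W)$, where $W$ has law*

$$
\nu_a(dw)\ \propto\ e^{-F(w)/\tau}\prod_{j=1}^d\big(dw_j+a\,\delta_0(dw_j)\big).
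$$

The proof is in Appendix B. Condition (3) forces $\lambda\sim\frac\tau2\ln(1/h)$, so $\theta$ is of order $\sqrt{h\ln(1/h)}$. The threshold tends to zero, yet it leaves an atom in the limit.

Suppose $F$ is the average negative log-likelihood of $1/\tau$ observations, plus $\frac\mu2\|w\|^2$. Then $\nu_a$ is the posterior for a prior with slab $N(0,\tau/\mu)$ and odds $a\sqrt{\mu/(2\pi\tau)}$ in favor of zero.

For rounding, the left side of (3) is

$$
\sqrt\pi\,\theta\,\exp\!\Big(\frac{\theta^2}{4\eta K\tau}\Big).
$$

Multiplying $K$ by $1+c/\ln(1/h)$ therefore multiplies the limiting odds by $e^{-c/2}$. This quantifies the sensitivity to $K$ remarked on in [13].

## 4 Subset Selection for Least Squares

Let $L(w,z)=(w^Tx-y)^2+\frac\mu2\|w\|^2$, where the examples $z=(x,y)$ are bounded. The features may be arbitrarily correlated.

**Corollary 4.1 ($L_0$ Oracle Inequality).** *In the limit of Theorem 3.1, for all $\bar w\in\mathbb R^d$,*

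$$
\limsup\ \mathbf E_{w\sim\Pi}\big[F(w)+\lambda\|w\|_0\big]\le F(\bar w)+\lambda\|\bar w\|_0+\epsilon .
$$

**Proof.** On an optimal cell, $V\le\min V+\beta\delta^2/2$, and these cells have probability tending to one. By (4) below and Minkowski's inequality, the fourth moment of $\Pi$ stays bounded. Hence $V$ is uniformly integrable. $\square$

The penalty on the right depends only on the comparator. The same proof applies to every loss satisfying Assumption 3.1.

No other price describes the selection. Take $F(w)=\frac12\|w-b\|^2$ and rounding. Apart from ties, Theorem 3.1 keeps coordinate $j$ exactly when $|b_j|>\theta/\sqrt{2h}$. The proximal penalty would predict $\theta/\sqrt h$.

In this example the noise can come from the data. For $K=1$, unmodified rounding on $\frac12\|w-z\|^2$ with $z\sim N(b,\varsigma^2I)$ is precisely (1), with exact gradients and $\tau=\eta\varsigma^2/2$.

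## 5 Efficient Implementation

The noise in (1) need not be stored or generated in full. Consider a linear prediction loss with a ridge term. If a weight is zero and its feature is absent from the current $K$ examples, its value before truncation is just $s\xi_{n,j}$. It becomes nonzero with probability $2\bar\Phi(\alpha/s)$, where $\bar\Phi$ is the standard normal upper tail.

Such coordinates can be found by geometric skips, and their values drawn from the Gaussian tail. Each truncation then touches only the stored weights, the features just seen, and about $2d\bar\Phi(\alpha/s)$ other coordinates. For rounding in Theorem 3.2, the last number is asymptotic to $2d\sqrt{h\tau}/a$.

## 6 Conclusion

Under isotropic Gaussian noise, truncated gradient with a small threshold is an online form of $L_0$ regularization, with the price (2). The same price determines both the subset selected as the noise vanishes and the prior used when the noise is fixed.

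Two questions remain open. Our bounds on $\theta$ depend on $F$ and $d$, and we give no rate of convergence. Also, the sampling noise of stochastic gradient descent is usually not isotropic, and our theorems do not cover the regime in which that noise dominates.

## A Proof of Theorem 3.1

We begin with estimates used in both appendices. A gradient step is $(1-\eta\mu)$-Lipschitz and moves the origin by at most $\eta G$. Truncation does not increase the norm. Hence

$$
\begin{aligned}
\|w_{n+1}\|&\le e^{-\mu h}\|w_n\|+hG+s\|\xi_n\|,\\
\mathbf E\big[\|w_{n+1}\|^2\mid w_n\big]&\le e^{-\mu h}\|w_n\|^2+Ch(1+\tau).
\end{aligned} \tag{4}
$$

From any ball, the chain jumps to the origin with probability bounded below. Together with (4), this gives existence of $\Pi$, its uniqueness, and convergence to it [14].

The $K$ inner iterates stay within $Ch(1+\|w_n\|)$ of $w_n$. Therefore

$$
e_n:=b_n-\nabla F(w_n)=\bar e_n+O\big(h(1+\|w_n\|)\big). \tag{5}
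$$

Given the past, $\bar e_n$ is an average of $K$ independent centered vectors of norm at most $C(1+\|w_n\|)$. It is zero for exact gradients.

In the rest of this appendix, $h$ is a constant multiple of $\theta^2$. Constants never depend on $\theta$, $\tau$ or $K$. We take $\delta\le1$ smaller than every nonzero $|w_{\sigma,j}|$. All cells lie in the ball of radius $R_0=3G/\mu+1$.

A *path* is a sequence $x_0,v_1,x_1,\ldots,v_N,x_N$ with $x_n=T_1(v_n)$ and $x_0$ in the range of $T_1$. Its *duration* is $Nh$ and its *cost* is

$$
\frac1{4h}\sum_n\|u_n\|^2,\qquad u_n=v_{n+1}-x_n+h\nabla F(x_n).
$$

We use three further terms:

- A path is *robust* if no coordinate of any $v_n$ equals $\pm\theta$.
- Step $n$ is *regular* if $x_n$ and $x_{n+1}$ are clean and have the same signs.
- Step $n$ is a *kick* if $\|v_{n+1}-x_n\|_\infty\ge\alpha/2$.

**Lemma A.1.** *Fix $M>0$.*

*(a) A path with $q$ kicks has at most $C(q+1)$ irregular steps.*

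*(b) A path with $\|x_0\|\le R_0$ and cost at most $M$ stays in a ball of radius $C$ and has at most $C$ irregular steps.*

*(c) There are $k,N\le C/h$ with the following properties. Any $k$ consecutive regular steps of such a path, with total cost at most $\mu\delta^2/16$, end in a cell. Any such path with $N$ steps visits a cell at a positive time.*

**Proof.** (a) Consider a step which is not a kick. A zero coordinate stays zero. A coordinate of size in $(0,\theta]$ has size at most $\theta-\alpha$, so it shrinks by at least $\alpha/2$ or becomes zero. A coordinate of size above $\theta$ either stays so with the same sign, or falls into $[-\theta,\theta]$. Between kicks, each coordinate thus causes at most $1+2/\kappa$ irregular steps.

(b) We have $\|x_{n+1}\|\le(1-h\mu)\|x_n\|+hG+\|u_n\|$. Cauchy–Schwarz gives $\|x_n\|\le R_0+G/\mu+2\sqrt{M/\mu}$. A kick then has $\|u_n\|\ge\alpha/2-Ch\ge\alpha/4$. It costs at least $\alpha^2/(64h)$, which is a positive constant. Now apply (a).

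(c) During regular steps with pattern $\sigma$, the path is perturbed gradient descent on the support of $\sigma$. After $k$ such steps of total cost $c$, its distance to $w_\sigma$ is at most $C(1-h\mu)^k+2\sqrt{c/\mu}$. For suitable $k\le C/h$ and $c\le\mu\delta^2/16$, this is at most $\delta$. Our choice of $\delta$ then forces $\sigma$ to be admissible.

Finally, split a path into windows of $k$ steps. At most $C+16M/(\mu\delta^2)$ windows contain an irregular step or cost too much. $\square$

Let $\chi$ clip each coordinate to $[-\theta,\theta]$, and let $\psi(v)=v-\chi(v)$. Let $\operatorname{new}(x,x')$ count the $j$ with $x'_j\ne0$ and $\operatorname{sgn}x'_j\ne\operatorname{sgn}x_j$.

**Lemma A.2.** *Let $x,x'$ be clean and bounded, with $\|x-x'\|=O(\theta)$. There is a robust path from $x$ to $x'$ with $O(1)$ steps and cost at most*

$$
\frac{\|\psi(x')-\psi(x)\|^2}{4h}+\lambda\operatorname{new}(x,x')+O(\theta).
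$$

**Proof.** A step with displacement $v_{n+1}-x_n=O(\theta)$ costs $\|v_{n+1}-x_n\|^2/(4h)+O(\theta)$. We change one coordinate at a time, giving the others zero displacement. If $x_j$ and $x'_j$ have the same sign, one step suffices. Otherwise we remove the old value and create the new one. We describe both operations for positive values.

To remove $x_j$, move it to $\theta-h$, and then use zero displacement until truncation has brought it to zero. This costs $\psi(x_j)^2/(4h)+O(\theta)$.

To create $x'_j$, let $m$ attain (2), and make $m$ displacements of size $\alpha+(\theta+h-\alpha)/m$. The values before truncation are $\alpha+i(\theta+h-\alpha)/m$. For small $\theta$, they are below $\theta$ when $i<m$, and the last is $\theta+h$. These steps cost $\lambda+O(\theta)$. One more step reaches $x'_j$, at cost $\psi(x'_j)^2/(4h)+O(\theta)$.

When the signs differ, $\psi(x_j)^2+\psi(x'_j)^2\le(\psi(x_j)-\psi(x'_j))^2$. $\square$

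The next lemma is the key step. It shows that costs are reversible with respect to $V$, up to a small error.

**Lemma A.3.** *Consider a path of bounded duration and cost $c\le M$ between clean points $x_0$ and $x_N$, with $\|x_0\|\le R_0$. There is a robust path from $x_N$ to $x_0$ with $N+O(1)$ steps and cost at most $c+V(x_0)-V(x_N)+O(\theta)$.*

**Proof.** By Lemma A.1, the path is bounded and has $O(1)$ irregular steps. Also,

$$
\sum_n\|v_{n+1}-x_n\|^2\le8hM+CNh^2=O(h),
$$

so every step has length $O(\theta)$.

Define clean points $\hat x_n$ by $\hat x_0=x_0$ and

$$
\hat x_{n,j}=\begin{cases}
x_{n,j}&\text{if }|x_{n,j}|>\theta,\\
(\theta+h)\operatorname{sgn}x_{n,j}&\text{if }|x_{n,j}|\le\theta\text{ and }x_{n,j}\hat x_{n-1,j}>0,\\
0&\text{otherwise.}
\end{cases}
$$

Then $\hat x_n=x_n$ whenever $x_n$ is clean. In all cases, $\hat x_n-x_n=O(\theta)$ and $\psi(\hat x_n)-\psi(x_n)=O(h)$. The reverse path will visit $\hat x_N,\ldots,\hat x_0$.

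*Regular steps.* Let $S$ be the support and $\Delta=x_{n+1}-x_n$. The forward cost is at least $\|\Delta+h\nabla_SF(x_n)\|^2/(4h)$. Reverse the step using $u=0$ outside $S$. Those coordinates move by $O(h)$ and are truncated to zero. The reverse cost is $\|-\Delta+h\nabla_SF(x_{n+1})\|^2/(4h)$. Reverse minus forward cost is thus at most

$$
-\tfrac12\Delta^T\big(\nabla F(x_n)+\nabla F(x_{n+1})\big)+\tfrac h4\big(\|\nabla_SF(x_{n+1})\|^2-\|\nabla_SF(x_n)\|^2\big).
$$

The first term is $F(x_n)-F(x_{n+1})+O(\|\Delta\|^2)$. The second telescopes to $O(h)$ on each run of regular steps. Each irregular step changes $F$ by $O(\theta)$. The total difference over regular steps is therefore at most $F(x_0)-F(x_N)+O(\theta)$.

*Irregular steps.* Let $H$ be the sum of $\|\psi(x_{n+1})-\psi(x_n)\|^2/(4h)$ over these steps. By Lemma A.2, they can be reversed at total cost at most

$$
H+\lambda\sum_n\operatorname{new}(\hat x_{n+1},\hat x_n)+O(\theta). \tag{6}
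$$

We now bound their forward cost from below. Both $\psi$ and $\chi$ are nondecreasing, and $\psi(v_{n+1})=\psi(x_{n+1})$. Hence

$$
\|v_{n+1}-x_n\|^2\ge\|\psi(x_{n+1})-\psi(x_n)\|^2+\|\chi(v_{n+1})-\chi(x_n)\|^2 .
$$

Suppose $j$ is counted in $\operatorname{new}(\hat x_n,\hat x_{n+1})$, say with $\hat x_{n+1,j}>0$. Then $x_{n+1,j}>\theta$. Let $l\le n$ be the last time with $x_{l,j}\notin(0,\theta]$. We must have $x_{l,j}\le0$, since otherwise $\hat x_{n,j}>0$.

The $m=n+1-l$ steps $l,\ldots,n$ are irregular, and each intermediate truncation subtracts exactly $\alpha$. Thus

$$
\sum_{i=l}^n\big(\chi(v_{i+1,j})-\chi(x_{i,j})\big)\ge\theta+(m-1)\alpha .
$$

By Cauchy–Schwarz and (2), the squares of these terms sum to at least $4h\lambda$. For a given $j$, the intervals of steps obtained in this way are disjoint. So the forward cost of the irregular steps is at least

$$
H+\lambda\sum_n\operatorname{new}(\hat x_n,\hat x_{n+1})-O(\theta). \tag{7}
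$$

Finally, $\operatorname{new}(x',x)-\operatorname{new}(x,x')=\|x\|_0-\|x'\|_0$. Subtracting (7) from (6) leaves $\lambda(\|x_0\|_0-\|x_N\|_0)+O(\theta)$. $\square$

**Proof of Theorem 3.1.** Let $\gamma>0$ be small.

*Connecting the cells.* Two clean points with equal signs, in the ball of radius $R_0$ and at distance at most $r$, are joined by a *straight move*: $\lceil r/h\rceil$ equal steps with $v_n=x_n$. This path is robust and costs at most $C_0(r+h)$, where $C_0$ does not depend on $\delta$. Choose $\delta$ so that straight moves within a cell cost at most $\gamma$, and $|V-V_\sigma|\le\gamma$ on $\mathcal C_\sigma$.

The point $c_\sigma=w_\sigma+2\theta\sigma$ lies in $\mathcal C_\sigma$. We can go straight from $c_{\sigma'}$ to $2\theta\sigma'$, then to $2\theta\sigma$ by Lemma A.2, and then straight to $c_\sigma$. The duration is bounded, and the cost is at most a constant $M_0$ independent of $\delta$.

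Put $M=M_0+\max_\sigma V_\sigma-\min_\sigma V_\sigma$, and take $N$ from Lemma A.1(c). Let $U(\sigma,\sigma')$ be the infimum of the costs of paths from $\mathcal C_\sigma$ to $\mathcal C_{\sigma'}$ with at most $N$ steps, capped at $M$.

*Upper bound on transitions.* Split the cells into two nonempty groups, with unions $A$ and $B$. Start the chain in $\mathcal C_\sigma\subset A$, and let $U$ be the least $U(\sigma,\sigma')$ with $\mathcal C_{\sigma'}\subset B$.

The chain is a path with $u_n=s\xi_n-he_n$. If the next cell it visits is in $B$, its first $N$ steps cost at least $U$. Indeed, either they reach $B$, or they avoid all cells and so cost more than $M$.

Until the cost reaches $U$, the chain is bounded. By (5) and Hoeffding's inequality, all the $e_n$ involved have norm at most $\theta$, except with probability $CNe^{-cK\theta^2}$. Outside that event, the triangle inequality gives $\frac\tau2\sum_{n<N}\|\xi_n\|^2\ge U-C\theta$. Since $N$ is fixed and $K\tau\to\infty$, the chi-square tail bound gives, eventually,

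$$
\mathbf P(\text{the next cell visited is in }B)\le e^{-(U-\gamma)/\tau}. \tag{8}
$$

*Lower bound on transitions.* There is a robust path of bounded duration from $\mathcal C_{\sigma'}$ to $\mathcal C_\sigma$, with cost at most $U(\sigma,\sigma')+V_\sigma-V_{\sigma'}+4\gamma$. If $U(\sigma,\sigma')<M$, apply Lemma A.3 to a nearly optimal path. Otherwise use the connecting path above.

Add straight moves so that the path starts at any given point of $\mathcal C_{\sigma'}$ and ends at $c_\sigma$. This costs at most $2\gamma$ more. All coordinates of all $v_n$ stay at least $2\rho$ away from $\pm\theta$, for some $\rho\in(0,h\theta]$ independent of the starting point and of $\tau$.

Suppose $\|w_n-x_n\|\le\rho$. With probability at least $1/2$ we have $\|e_n\|\le\theta$. In that case the next value before truncation is within $\rho$ of $v_{n+1}$ with probability at least

$$
c'\exp\big(-(\|u_n\|+3h\theta)^2/(4h\tau)\big),
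$$

where $c'>0$ does not depend on $\tau\le1$. On this ball $T_1$ is 1-Lipschitz, so $\|w_{n+1}-x_{n+1}\|\le\rho$. The last such ball is mapped into $\mathcal C_\sigma$. Multiplying the bounds, we find $N'$ independent of $\tau$ such that, eventually and from every point of $\mathcal C_{\sigma'}$,

$$
\mathbf P(\text{reach }\mathcal C_\sigma\text{ within }N'\text{ steps})\ge e^{-(U(\sigma,\sigma')+V_\sigma-V_{\sigma'}+7\gamma)/\tau}. \tag{9}
$$

*Balance.* For the stationary chain, let $J(A,B)$ be the probability that $w_0\in A$ and the next cell visited is in $B$. Crossings from $A$ to $B$ and from $B$ to $A$ alternate, so $J(A,B)=J(B,A)$. Moreover, the probability of starting in $B$ and reaching $A$ within $N'$ steps is at most $N'J(B,A)$.

By (8), some pair $\mathcal C_\sigma\subset A$, $\mathcal C_{\sigma'}\subset B$ satisfies $J(A,B)\le3^d\,\Pi(\mathcal C_\sigma)e^{-(U(\sigma,\sigma')-\gamma)/\tau}$. Apply (9) to this pair. The term $U(\sigma,\sigma')$ cancels, leaving

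$$
f_{\sigma'}\le f_\sigma+9\gamma,\qquad\text{where } f_\sigma=V_\sigma+\tau\ln\Pi(\mathcal C_\sigma).
$$

Each $f_\sigma$ is finite, since every cell can be reached in one step. Sort these values, and let $A$ consist of the first $i$ cells, for each $i$ in turn. Consecutive values differ by at most $9\gamma$, so all are within $3^{d+2}\gamma$ of one another.

*Total mass.* By (4), $\Pi(\|w\|>R_0)\to0$. By (5), the stationary probability of $\|e_n\|>\theta$ tends to zero, and so does that of a kick. Averaging Lemma A.1(a) over a long stationary path shows the same for an irregular step.

With probability tending to one, the first $k$ steps are therefore regular and cost $O(\theta^2)$. By Lemma A.1(c), they end in a cell. Thus the cells have total mass tending to one, and $\max_\sigma(f_\sigma-V_\sigma)\to0$.

It follows that $|f_\sigma-\min V|\le3^{d+2}\gamma+o(1)$ for every admissible $\sigma$. Choose $3^{d+2}\gamma$ below $\epsilon$ and below every positive gap $V_\sigma-\min V$. Both claims follow. $\square$

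## B Proof of Theorem 3.2

Here $\tau$ is fixed, $\theta\to0$ and $\theta/s\to\infty$. We write $x^\pm=\max(\pm x,0)$. We first study one coordinate without a gradient.

**Lemma B.1.** *Let $x_{n+1}=T_1(x_n+\zeta_n)$, where the $\zeta_n$ are independent $N(0,s^2)$. Let $Z_n=\#\{i<n:x_i=0\}$. Uniformly over $x_0$ in the range of $T_1$,*

$$
\max_{n\le1/h}\Big|x_n^\pm-x_0^\pm\mp\sum_{i<n}I(\pm x_i>\theta)\zeta_i-\frac\tau a\,hZ_n\Big|\to0\quad\text{in probability,} \tag{10}
$$

*and, for every $\delta>0$,*

$$
\limsup\ h\,\mathbf E\,\#\{i\le1/h:0<|x_i|\le\delta\}\le C\delta . \tag{11}
$$

**Proof.** Call $\{0<|x|\le\theta-\alpha\}$ the *well*. An *excursion* is a maximal run of times with $x_i>\theta$, or with $x_i<-\theta$. Its *overshoot* $r$ is the initial value of $|x_i|-\theta$. Its *descent* $D$ is the absolute value of the sum of the $\zeta_i$ over the run. Successive visits to zero divide the path into independent, identically distributed *cycles*.

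In the first three steps we use units in which $s=1$, so that $\alpha,\theta\to\infty$.

*Step 1: the well.* From any point of the well, $\lceil2/\kappa\rceil$ increments smaller than $\alpha/2$ bring the chain to zero. The time to leave the well therefore has bounded mean, and the exit is to zero with probability $1-o(1)$. If the exit starts an excursion, then

$$
\mathbf E[r^2;\text{ excursion}]\le C\,\mathbf E\big[((|\zeta_0|-\alpha)^+)^2\big]=o(1).
$$

From zero, the next state is in the well with probability $o(1)$.

*Step 2: starting an excursion.* Put $t_m=(\theta+(m-1)\alpha)/\sqrt m$ and $p=\sum_m\bar\Phi(t_m)$. The least $t_m^2$ is $2\lambda/\tau$, and every nonminimal $t_m^2$ exceeds it by at least $cm\theta^2$. The Gaussian tail formula and (3) give

$$
p\sim\frac{n_\kappa e^{-\lambda/\tau}}{\sqrt{4\pi\lambda/\tau}}\sim\frac{\sqrt{h\tau}}a .
$$

Let $\mathcal E$ be the event that a cycle contains an excursion and its first excursion is positive. Decompose at the last time before this excursion with $x_i\le0$. By Step 1, the expected number of candidate times is $1+o(1)$. An overshoot above $y\ge0$ requires the next $m$ increments to sum to more than $\theta+(m-1)\alpha+y$, for some $m$. Hence

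$$
\mathbf P(\mathcal E,\ r>y)\le(1+o(1))\sum_m\bar\Phi(t_m+y/\sqrt m)\le(1+o(1))\,p\,e^{-\alpha y}.
$$

The second inequality uses $\bar\Phi(t+u)\le e^{-tu}\bar\Phi(t)$ and $t_m\ge\alpha\sqrt m$.

Conversely, take a minimizing $m$, and condition on the first $m$ increments summing to more than $\theta+(m-1)\alpha$. The excess of the sum and the deviations of the increments from their average are $O_P(1)$. So each increment is $\alpha+(\theta-\alpha)/m+O_P(1)$. With probability tending to one, the chain then stays in the well at times $1,\ldots,m-1$ and starts a positive excursion at time $m$. These outcomes are disjoint for different $m$.

Thus $\mathbf P(\mathcal E)\sim p$, and $r\to0$ in mean square given $\mathcal E$.

*Step 3: descents.* A positive excursion ends when the value before truncation falls to some $\theta-Y$ with $Y\ge0$. Then $D=r+Y$. Given the start of the excursion, $Y$ is stochastically at most $|\zeta_0|$, because $\bar\Phi(t+u)/\bar\Phi(t)$ decreases in $t$.

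As $r\to0$, the descent converges to the first ladder height of the standard Gaussian walk. For a walk with symmetric continuous steps of variance one, this height has mean $1/\sqrt2$ [19]. Hence $\mathbf E[D\mid\mathcal E]\to1/\sqrt2$.

Unless $Y>2\theta$, the next state is zero or in the well. By Step 1 and the tail of $Y$, there is $\varepsilon=o(1)$ which bounds both the conditional probability of another excursion before zero and the mean square of its overshoot on that event. The $k$-th later descent then has $L^2$ norm at most $2\varepsilon^{k/2}$. So the later descents sum to $o(1)$ in $L^2$.

Let $R$ be the total descent of the positive excursions in a cycle. We have shown that

$$
\mathbf ER\sim p/\sqrt2,\qquad \mathbf ER^2=O(p).
$$

A cycle also contains $o(1)$ visits to the well in expectation. The same estimates apply before the first visit to zero. There, the expected number of well visits is $O(1)$, and excursions begun after time 0 have total descent $o_P(1)$.

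*Step 4: summing over cycles.* Return to the original units. Summing increments over excursions gives

$$
x_n^+-x_0^+-\sum_{i<n}I(x_i>\theta)\zeta_i=\Lambda_n+O\big(\theta+\max_{i<n}|\zeta_i|\big).
$$

Here $\Lambda_n$ is the total descent of the positive excursions begun after time 0 and completed by time $n$. The error is $o_P(1)$, uniformly for $n\le1/h$.

Up to $o_P(1)$, the quantity $\Lambda_n$ lies between the sums of $sR$ over the first $Z_n-1$ cycles and over the first $Z_n$ cycles. Each term has mean asymptotic to $sp/\sqrt2\sim h\tau/a$. The sum of $\lceil1/h\rceil$ terms has variance $O(s^2p/h)=o(1)$. Kolmogorov's inequality proves (10) for $x^+$, and symmetry gives it for $x^-$.

For (11), the well contributes $o(1)$. Join the increments of all positive excursions into one Gaussian walk $S_k$. Each excursion ends at a new minimum of this walk. During an excursion, therefore, $x-\theta\ge S_k-\min_{i\le k}S_i$. The right side has the law of $\max_{i\le k}S_i$. By Donsker's theorem and the reflection principle,

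$$
h\sum_{k\le1/h}\mathbf P\Big(\max_{i\le k}S_i\le\delta\Big)\to\int_0^1\mathbf P\big(|N(0,2\tau t)|\le\delta\big)\,dt\le C\delta .
$$

Negative excursions are treated in the same way. $\square$

**Lemma B.2.** *Let $X$ be a continuous process on $[0,1]$ such that, for each $j$,*

$$
dX_j^\pm=\pm\,dM_j^\pm\mp I(\pm X_j>0)\,\partial_jF(X)\,dt+\frac\tau aI(X_j=0)\,dt . \tag{12}
$$

*Here the $M_j^\pm$ are $2d$ orthogonal continuous martingales with $d\langle M_j^\pm\rangle=2\tau I(\pm X_j>0)\,dt$. If $X(0)$ and $X(1)$ have the same law, that law is $\nu_a$.*

**Proof.** Condition on $X(0)=x$. Subtracting the two equations shows that $X_j$ has drift $-I(X_j\ne0)\partial_jF(X)$ and quadratic variation $A_j(t)=2\tau\int_0^tI(X_j\ne0)$. Adding them shows, by Tanaka's formula, that its symmetric local time at zero is $\frac{2\tau}a\int_0^tI(X_j=0)$.

Remove the drift by Girsanov's theorem, and call the new measure $\mathbf P^0$. To justify this, stop $X$ on leaving a large ball. Under the resulting measure the stopped process is a martingale with bounded quadratic variation. So the probability of leaving tends to zero as the ball grows, and the density has mean one.

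Knight's theorem [17] represents orthogonal continuous martingales as independent Brownian motions run at their quadratic variations. Under $\mathbf P^0$, we therefore have $X_j(t)=B_j(A_j(t))$ with independent $B_j$ started at $x_j$. If $\ell_j$ is the local time of $B_j$ at zero, then

$$
A_j(t)+a\,\ell_j(A_j(t))=2\tau t .
$$

This determines $A_j$ from $B_j$. The $X_j$ are thus independent diffusions in natural scale, with speed measure proportional to $dx+a\delta_0$. Such a diffusion has a positive symmetric transition density with respect to its speed measure [11].

By Itô's formula,

$$
\frac{d\mathbf P}{d\mathbf P^0}=\exp\Big(\frac{F(X(0))-F(X(1))}{2\tau}+\int_0^1q(X(t))\,dt\Big),
$$

where

$$
q(x)=\sum_jI(x_j\ne0)\Big(\frac12\partial_{jj}F(x)-\frac{(\partial_jF(x))^2}{4\tau}\Big).
$$

So the law $Q(x,\cdot)$ of $X(1)$ is determined by $x$. After multiplication by $e^{-F(X(0))/\tau}$, the density above is unchanged by time reversal. Hence $Q$ is reversible with respect to $\nu_a$. Finally, $Q(x,\{0\})>0$ for every $x$, so $Q$ has no other invariant law. $\square$

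**Proof of Theorem 3.2.** Relabel the random time $n$ as 0, and follow the chain for $\lfloor1/h\rfloor$ more steps. The laws of all these iterates are within $1/(Nh)\to0$ of one another in total variation. By (4), their second moments are bounded.

Each coordinate follows the recursion of Lemma B.1, with $\zeta_i=s\xi_i-hb_i$. Let $\mathbf P'$ be the law under which $w_0$ is unchanged and the $\zeta_i$ are independent $N(0,s^2I)$. By the chain rule and convexity, the relative entropy of the true law of $(w_0,\zeta)$ with respect to $\mathbf P'$ is at most

$$
\sum_{i\le1/h}\frac{\mathbf E\|hb_i\|^2}{2s^2}\le C .
$$

Every event $\mathcal E$ thus satisfies $\mathbf P(\mathcal E)\le(C+\ln2)/\ln(1/\mathbf P'(\mathcal E))$. Consequently (10) holds for every coordinate of the true chain. By Markov's inequality, (11) carries over in the form

$$
\lim_{\delta\to0}\limsup_{h\to0}\ h\,\mathbf E\,\#\{i\le1/h:0<|w_{i,j}|\le\delta\}=0 . \tag{13}
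$$

By (5) and Doob's inequality, replacing $b_i$ by $\nabla F(w_i)$ in (10) causes an error $o_P(1)$. Up to this error, $w^\pm_{\lfloor t/h\rfloor,j}-w_{0,j}^\pm$ is a sum of three terms:

- a martingale whose increments are conditionally Gaussian, with variance $2h\tau I(\pm w_{i,j}>\theta)$;
- a drift whose rate is bounded in mean square;
- the term $\frac\tau ahZ_{\lfloor t/h\rfloor}$, whose rate is bounded.

These processes are jointly tight and have continuous limits. Pass to a subsequence, and realize its convergence as almost sure and uniform. Let $X$ be the limit of $w_{\lfloor t/h\rfloor}$.

The indicators in (10) converge to those in (12) in $dt\times d\mathbf P$ measure. Where $X_j(t)\ne0$, this follows from uniform convergence. Where $X_j(t)=0$, it follows from (13). The discrete martingales are orthogonal and have bounded fourth moments, so their martingale properties and quadratic variations pass to the limit. Therefore $X$ satisfies (12).

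The laws of $X(0)$ and $X(1)$ agree, so Lemma B.2 gives $X(0)\sim\nu_a$. Since the subsequence was arbitrary, $w_0$ converges in law to $\nu_a$.

It remains to include the signs. By (13) and the near equality of the laws of the iterates,

$$
\lim_{\delta\to0}\limsup_{h\to0}\mathbf P(0<|w_{0,j}|\le\delta)=0 .
$$

We may therefore replace $\operatorname{sgn}$ by a continuous function which agrees with it at zero and outside $[-\delta,\delta]$, pass to the limit, and then let $\delta\to0$. $\square$
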